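# ON THE RECOVERY OF HIDDEN STATES BY GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalised smoothing spline estimates a whole state vector from noisy values of one combination of its components. We ask whether, and how fast, the error in this vector vanishes as equally spaced data fill a fixed interval. With constant coefficients and a fixed smoothing parameter, it vanishes only for the smoothest splines. With variable coefficients, a single turning point, at which the smoothness condition holds to one extra order, can reveal the hidden state on the whole interval. For observable analytic models whose turning points are simple, interior and of non-integer exponent, we find the order of the full error covariance at every other interior time. When no exponent lies below an explicit threshold, we also find its exact asymptotic form. The rates include $1/\log n$ and a continuum of powers of $n$.

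## 1. Introduction

Suppose that observations

$$y_i=h^Tx(t_i)+\varepsilon_i,\qquad t_i=(i-1)\delta,\quad \delta=1/(n-1),\quad i=1,\dots,n, \tag{1.1}$$

are made on a state $x(t)\in R^p$ which satisfies

$$\frac{dx}{dt}=M(t)x+\sigma\sqrt\lambda\,\frac{dw}{dt}\,b,\qquad 0\le t\le1. \tag{1.2}$$

The vectors $b$ and $h$ are constant and nonzero, $w$ is a Wiener process, and the $\varepsilon_i$ are $N(0,\sigma^2)$. The initial state is $N(0,\gamma^2I)$ with $\gamma\to\infty$, and all these sources of randomness are independent. Write $x(t|n)$ and $S(t|n)$ for the conditional mean and covariance of $x(t)$ given the data.

When (1.2) is a chain of integrators, $h^Tx(t|n)$ is a polynomial smoothing spline (Wahba [15]), and it can be computed by filtering and smoothing (Wecker and Ansley [16]). Osborne and Prvan [11] studied the general model with compartmental systems in mind, and called $h^Tx(t|n)$ a generalised smoothing spline. Its smoothness is governed by the vectors

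$$b_0=b,\qquad b_{j+1}=Mb_j-b_j',$$

which are $(-1)^jP_j(M)b$ in their notation. Let $r$ be the least positive integer for which

$$m(t)=h^Tb_{r-1}(t)$$

is not identically zero. They show that $x(t|n)$ has $r-1$ continuous derivatives (see also [7], [12]). In control theory $r$ is called the relative degree.

Their algorithms return every component of $x(t|n)$, and in a compartmental model the unobserved components may be the ones of most interest. It is therefore natural to ask whether $S(t|n)\to0$ when $n\to\infty$ with $\lambda$ fixed. If it does, we say that the state is *recovered* at $t$.

Related questions have been studied under the names of singular filtering and cheap control. Bryson and Johansen [2] and Schumacher [13] treat observations without noise. Kwakernaak and Sivan [8] relate the limiting accuracy of the stationary filter to the zeros of the transfer function, and O'Malley and Jameson [10] give boundary layer expansions for the dual control problem. In this work the order at which the input reaches the output does not change with time. In that situation the answer to our question is that $p-r$ directions of the state are never recovered. More recent small noise results, such as [1], obtain new rates by changing the noise to fractional Brownian motion.

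This paper keeps the ordinary noise and allows $m$ to vanish. We call its zeros *turning points*. One occurs, for example, when two transfer rates in a three-compartment model cross. To a simple zero $\tau$ we attach the exponent

$$\theta=-r-\frac{h^Tb_r(\tau)}{m'(\tau)}. \tag{1.3}$$

Assume that the model is analytic and observable, and that its turning points are simple and interior, with non-integer exponents. We show that each turning point supplies information on two amplitudes of the hidden state. For fixed $\lambda$ this information has order

$$1,\qquad \log n,\qquad n^{(1-2\theta)/(2r+2)},\qquad n/\log n,\qquad n$$

in the respective cases

$$\theta>\tfrac12,\qquad \theta=\tfrac12,\qquad -r-\tfrac12<\theta<\tfrac12,\qquad \theta=-r-\tfrac12,\qquad \theta<-r-\tfrac12.$$

The theorem in Section 3 combines these contributions to give the whole matrix $S(t|n)$ at any interior time which is not a turning point. It holds in any dimension and for any number of turning points. The constants are exact unless the last case occurs, and then the result holds up to constant factors.

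The threshold $\frac12$ is familiar from Lévy's noncanonical representations of Gaussian processes [9], and from the singular linear stochastic equations of Jeulin and Yor [6]. The rates, the constants and the formula for the covariance appear to be new. The theorem is proved in Sections 4 and 5. Section 6 finds the least number of turning points needed for recovery, and treats a compartmental example.

## 2. The stochastic model

Throughout, $M$ is real analytic on a neighbourhood of $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. A *trajectory* is an absolutely continuous solution of

$$x'=Mx+bu,\qquad u\in L^2(0,1). \tag{2.1}$$

Its input is $u$ and its output is $\eta=h^Tx$. A solution of (2.1) is *silent* if $\eta=0$. We assume that the model is *observable*, meaning that $u=0$ and $\eta=0$ imply $x=0$. Variation of constants then gives

$$\|x\|_\infty\le C(\|u\|+\|\eta\|). \tag{2.2}$$

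For a vector function $f$, put $\mathcal Df=f'+M^Tf$. Then

$$(f^Tx)'=(\mathcal Df)^Tx+f^Tb\,u,\qquad (\mathcal Df)^Tb_j=f^Tb_{j+1}+(f^Tb_j)'. \tag{2.3}$$

Set $c_i=\mathcal D^ih$. If every $h^Tb_j$ vanished identically, so would every $c_i^Tb$. The analytic trajectory with $u=0$ and $x(0)=b$ would then be silent. Hence $r$ exists, and (2.3) gives

$$\eta^{(i)}=c_i^Tx\quad(i<r),\qquad \eta^{(r)}=c_r^Tx+mu. \tag{2.4}$$

We allow $\lambda$ to depend on $n$, subject to

$$N=\lambda/\delta\to\infty,\qquad N\delta^{2r}\to0. \tag{2.5}$$

This covers fixed $\lambda$, and also the choice $\lambda=\delta^\phi$, $0<\phi<1$, considered in [11]. For nonnegative quadratic forms, $F\sim F'$ means that $(1-o(1))F'\le F\le(1+o(1))F'$, uniformly in the argument. We write $F\asymp F'$ if these inequalities hold with fixed positive constants.

The variance of a linear functional of a Gaussian process is its squared norm on the reproducing kernel space. For finite $\gamma$ this space consists of the trajectories, with squared norm $|x(0)|^2/\gamma^2+\|u\|^2/(\sigma^2\lambda)$. Conditioning on the data adds $\sigma^{-2}\sum\eta(t_i)^2$ to the squared norm. Letting $\gamma$ increase gives

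$$l^TS(t|n)l=\sigma^2\lambda\sup\Big\{(l^Tx(t))^2:\ \|u\|^2+\lambda\sum_i\eta(t_i)^2\le1\Big\}.$$

To replace the sum by an integral, define

$$E_N(x)=\|u\|^2+N\|\eta\|^2,\qquad l^TR_N(t)l=\sup\{(l^Tx(t))^2:E_N(x)\le1\}.$$

If $E_N(x)\le1$, then $\eta$ is bounded in the Sobolev space $H^r$, by (2.2) and (2.4). Interpolation gives $\|\eta'\|\le CN^{-1/2+1/(2r)}$, and so

$$\Big|\lambda\sum_i\eta(t_i)^2-N\|\eta\|^2\Big|\le CN\delta\,(\|\eta\|^2+\|\eta\|\,\|\eta'\|)\le C\delta N^{1/(2r)}.$$

The right side tends to zero by (2.5). Therefore

$$S(t|n)\sim\sigma^2\lambda R_N(t). \tag{2.6}$$

Now let $E_N(x_N)\le1$ with $N\to\infty$. By (2.2), $x_N$ is bounded in $H^1$. Along a subsequence it converges uniformly to a silent trajectory $x_*$, and its input converges weakly to $u_*$. Subtracting $x_*$ does not change the output, so

$$E_N(x_N)=\|u_*\|^2+E_N(x_N-x_*)+o(1). \tag{2.7}$$

Let $\mathcal Z_0$ be the space of silent trajectories. On this space $E_N=\|u\|^2$. Applying (2.7) to near maximisers in the definition of $R_N$ therefore gives

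$$\lim_{N\to\infty} l^TR_N(t)l=\sup\{(l^Tx(t))^2:\ x\in\mathcal Z_0,\ \|u\|\le1\}. \tag{2.8}$$

Thus *the state is recovered at $t$ exactly when every silent trajectory vanishes at $t$*. This needs no assumption on the zeros of $m$.

## 3. Turning points

We start from the standard normal form for a time-varying system (see [5]), and recall its derivation. Let $f$ be analytic near a given time, with $f^Tb_j\equiv0$ for $j<\nu-1$ and $\beta=f^Tb_{\nu-1}\ne0$. By (2.3), $(\mathcal D^if)^Tb_j$ is zero for $i+j<\nu-1$, and equals $\beta$ for $i+j=\nu-1$. In particular $b_0,\dots,b_{\nu-1}$ are independent.

Let the columns of $W$ be an analytic basis of their annihilator. Put $\xi=f^Tx$ and $z=W^Tx$. Then $(\xi,\dots,\xi^{(\nu-1)},z)$ are coordinates for $x$. By (2.3), the columns of $\mathcal DW$ annihilate $b_0,\dots,b_{\nu-2}$, so they are combinations of $f$ and the columns of $W$. Hence $z'$ is a combination of $\xi$ and $z$. An integrating factor removes the term in $z$, and (2.1) becomes

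$$\xi^{(\nu)}=\beta u+(\mathcal D^\nu f)^Tx,\qquad z'=g\xi. \tag{3.1}$$

Where $m\ne0$ we may take $f=h$ and $\nu=r$, so that $\xi=\eta$. Then $z$ gives coordinates for $x$ modulo

$$\mathcal B(t)=\operatorname{span}\{b_0,\dots,b_{r-1}\}.$$

Let $U=[c_0,\dots,c_{r-1}]$, and let $B$ be the $p\times r$ matrix with range $\mathcal B(t)$ and $U^TB=I$. On an interval free of turning points, the silent solutions form a space of dimension $q=p-r$. Their values at any time fill $\ker U^T$, which is complementary to $\mathcal B(t)$.

From now on we make the following assumption.

**(T)** *The zeros $\tau_1,\dots,\tau_K$ of $m$ in $[0,1]$ are simple and interior, and their exponents $\theta_1,\dots,\theta_K$ are not integers.* The case $K=0$ is allowed.

Fix a turning point $\tau$, and put

$$s=t-\tau,\qquad k=r+1,\qquad a=\theta+r,\qquad \kappa=m'(\tau),\qquad L\xi=s\xi'-a\xi.$$

*Near $\tau$ there are analytic linear coordinates $(\xi,\dots,\xi^{(r)},z)$ in which the model is*

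$$\xi^{(k)}=\beta(s)u+d(s)^Tx,\qquad \eta=\kappa(s)L\xi,\qquad z'=\psi(s)L\xi. \tag{3.2}$$

*The coefficients are analytic, $\beta(0)=1$ and $\kappa(0)=\kappa$. The pair $(\xi,z)$ gives coordinates for $x$ modulo $\mathcal B(t)$.*

To prove this, note from (1.3) and (2.3) that at $\tau$

$$c_i^Tb_j=0\quad(i+j<r),\qquad c_i^Tb_{r-i}=(i-a)\kappa\ne0\quad(0\le i\le r). \tag{3.3}$$

Hence $b_0,\dots,b_r$ are independent near $\tau$. Choose an analytic $f$ with $f^Tb_j=0$ for $j<r$ and $f^Tb_r=1$, and apply (3.1) with $\nu=k$. The vector $h-m\mathcal Df$ annihilates $b_0,\dots,b_{r-1}$, so

$$\eta=m\xi'+m_1\xi+m_2^Tz,\qquad z'=g\xi.$$

Taking the product with $b_r$ shows that $m_1(\tau)=-a\kappa$. Three substitutions complete the reduction.

(i) The silent solutions satisfy $s(\xi,z)'=\mathcal A(s)(\xi,z)$, where $\mathcal A$ is analytic and

$$\mathcal A(0)=\begin{bmatrix}a&-m_2(\tau)^T/\kappa\\0&0\end{bmatrix}.$$

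This matrix has no positive integer eigenvalue, so each of its null vectors starts a formal power series solution. Formal solutions at a singularity of the first kind converge [4, Chapter 4]. Since $a\neq0$, we obtain an analytic matrix of solutions $(\Xi,Z)$ with $Z(0)=I$. Substituting $z=Z\tilde z$ and $\xi=\tilde\xi+\Xi\tilde z$ gives

$$\tilde z'=Z^{-1}g\tilde\xi,\qquad \eta=m\tilde\xi'+(m_1+m\,\Xi Z^{-1}g)\tilde\xi.$$

We may therefore suppose that $m_2=0$, with $m_1(\tau)$ unchanged.

(ii) The function $m_1/m+a/s$ is analytic. Multiplying $\xi$ by $\exp\int_0^s(m_1/m+a/s)$ puts the output in the form $\kappa(s)L\xi$. We still have $z'=g\xi$, with a new analytic $g=\sum g_is^i$.

(iii) Put $\psi=-\sum g_is^i/(i+1+a)$. Then $(s\psi)'+a\psi=-g$, and so $(z+s\psi\xi)'=\psi L\xi$. Take $z+s\psi\xi$ as the new $z$.

Each substitution is invertible on $(\xi,z)$ and acts triangularly on the derivatives of $\xi$. This proves (3.2).

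On either side of $\tau$, a silent solution has $z$ constant and $\xi=\alpha_\pm|s|^a$. In the original coordinates it is

$$x=x_\pm^{\rm reg}(s)+A_\pm|s|^\theta(b+O(s)),\qquad A_\pm=(\pm1)^r\frac{\Gamma(1+a)}{\Gamma(1+\theta)}\,\alpha_\pm. \tag{3.4}$$

Both $x^{\rm reg}_\pm$ and the factor $b+O(s)$ are analytic. Since $\theta$ is not an integer, the regular parts $x^{\rm reg}_\pm$ and the *amplitudes* $A=(A_+,A_-)$ do not depend on the choice of coordinates.

Let $\mathcal Z$ be the space of functions which are silent solutions between the turning points, and whose two regular parts agree at each turning point. In (3.2) this says that $z$ does not jump. Each turning point introduces one free amplitude, so

$$\dim\mathcal Z=q+K. \tag{3.5}$$

An element of $\mathcal Z$ is a trajectory near $\tau$ exactly when $\xi\in H^k$. Therefore

$$\mathcal Z_0=\{\zeta\in\mathcal Z:\ A^{(j)}(\zeta)=0\text{ whenever }\theta_j\le\tfrac12\}, \tag{3.6}$$

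where $A^{(j)}$ is the pair of amplitudes at $\tau_j$.

We can now describe the covariance. Put

$$\rho=\frac{1-2\theta}{2k},\qquad Q_\theta(A)=A_+^2+A_-^2-2A_+A_-\cos\pi\theta.$$

The form $Q_\theta$ is positive definite. For $X>1$ define

$$\Lambda_\rho(X)=\begin{cases}0,&\rho<0,\\ (\log X)/(2k),&\rho=0,\\ (2k)^{2\rho-1}\,\Gamma(\rho)\,X^\rho/\Gamma(1-\rho),&0<\rho<1,\\ 2kX/\log X,&\rho=1,\\ X,&\rho>1.\end{cases} \tag{3.7}$$

Fix any positive definite form $G_0$ on $\mathcal Z$ which equals $\|u\|^2$ on $\mathcal Z_0$. Set

$$G_N(\zeta)=G_0(\zeta)+\frac1\pi\sum_{j=1}^K\Gamma(1+\theta_j)^2\,\Lambda_{\rho_j}(\kappa_j^2N)\,Q_{\theta_j}(A^{(j)}(\zeta)), \tag{3.8}$$

and define a symmetric matrix $V_N(t)$ of rank $q$ by

$$l^TV_N(t)l=\max\{(l^T\zeta(t))^2:\ \zeta\in\mathcal Z,\ G_N(\zeta)\le1\}.$$

Finally, let $\Sigma_N(t)$ be the matrix with indices $0\le i,j<r$ whose entries are zero for odd $i+j$, and otherwise are

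$$(\Sigma_N)_{ij}=\frac{(-1)^{(i-j)/2}\,(m(t)^2N)^{(i+j+1)/(2r)}}{2rN\sin\{\pi(i+j+1)/(2r)\}}. \tag{3.9}$$

**THEOREM.** *Let the model be analytic and observable, and assume (T) and (2.5). Fix $t\in(0,1)$ with $m(t)\ne0$. Then*

$$S(t|n)\asymp\sigma^2\lambda\,\{B\Sigma_NB^T+V_N\}(t). \tag{3.10}$$

*If every $\theta_j\ge-r-\frac12$, then (3.10) holds with $\sim$ in place of $\asymp$.*

REMARK 3.1. The first term in (3.10) is the usual local error in a spline and its derivatives, and corresponds to Silverman's equivalent kernel [14]. The turning points enter only through $V_N$. Since $V_Nh=0$, they do not affect the leading error in the fitted signal at $t$.

## 4. A local problem

The weights in (3.8) are the least costs of carrying given amplitudes through a turning point. Fix $0<\epsilon<1$ and a non-integer $a$ for which $\rho=1-(2a+1)/(2k)\ge0$. Write $\xi_\alpha=\alpha_\pm|s|^a$ for $\pm s>0$, and define

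$$J_X(\xi)=\int_{-\epsilon}^{\epsilon}\{(\xi^{(k)})^2+X(L\xi)^2\}\,ds,\qquad D_X(\alpha)=\frac{\Gamma(1+a)^2}{\pi}\Lambda_\rho(X)Q_a(\alpha).$$

By (3.4), $D_X(\alpha)$ with $X=\kappa^2N$ is the corresponding term of (3.8). We prove two estimates as $X\to\infty$. In both, $\xi$ and $\alpha$ may depend on $X$.

**(I)** *Suppose that $J_X(\xi)$ is bounded and that $\xi\to0$ in $C^{k-1}[-\epsilon,\epsilon]$. Put $\alpha_\pm=\epsilon^{-a}\xi(\pm\epsilon)$. If $\rho\le1$, then $D_X(\alpha)\le J_X(\xi)+o(1)$. If $\rho>1$, then $D_X(\alpha)$ is bounded.*

**(II)** *Suppose that $D_X(\alpha)$ is bounded, and let $\psi$ be a fixed analytic vector function on $[-\epsilon,\epsilon]$. There is $\xi\in H^k$, equal to $\xi_\alpha$ near $\pm\epsilon$, such that*

$$\int_{-\epsilon}^{\epsilon}\psi L\xi\,ds=0,\qquad \xi\to0\ \text{ in }C^{k-1}. \tag{4.1}$$

*If $\rho\le1$, it satisfies $J_X(\xi)\le(1+\epsilon)D_X(\alpha)+o(1)$. If $\rho>1$, then $J_X(\xi)$ is bounded.*

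We first prove these without (4.1), which is imposed at the end of the section. Put $\ell=X^{-1/(2k)}$ and $Y=\log(1/\ell)$. Let $\chi$ be smooth and supported in $(-\epsilon,\epsilon)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\epsilon/2,\epsilon/2]$. We shall use the identity

$$(|s|^{-a}\xi)'=|s|^{-a}s^{-1}L\xi. \tag{4.2}$$

**(a) The case $0<\rho<1$.** Here $-\frac12<a<k-\frac12$. Let $\bar J_X$ be $J_X$ with the integral taken over the whole line. We claim that

$$\inf\{\bar J_X(\xi):\ \xi\in H^k_{\rm loc},\ \xi=\xi_\alpha\text{ for large }|s|\}=D_X(\alpha). \tag{4.3}$$

The substitution $\xi(s)=\ell^a\xi_1(s/\ell)$ preserves $\alpha$ and gives $\bar J_X(\xi)=X^\rho\bar J_1(\xi_1)$. It is therefore enough to take $X=1$.

For $\omega>0$, put $F=\omega^{a+1}\hat\xi(\omega)$, where $\hat\xi$ is the distributional Fourier transform. The difference $\xi-\xi_\alpha$ is integrable and has compact support. The transform of $\xi_\alpha$ then shows that $F$ is smooth, with

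$$F(0+)=\Gamma(1+a)\{\alpha_+e^{-i\pi(a+1)/2}+\alpha_-e^{i\pi(a+1)/2}\}.$$

Thus $|F(0+)|^2=\Gamma(1+a)^2Q_a(\alpha)$. The transform of $L\xi$ is $-\omega^{-a}F'$. Plancherel's formula and the change of variable $y=\omega^k/k$ give

$$\bar J_1(\xi)=\frac{k^{2\rho-1}}{\pi}I(F),\qquad I(F)=\int_0^\infty y^{2\rho-1}(|F_y|^2+|F|^2)\,dy. \tag{4.4}$$

The minimisation of $I$ is the Bessel problem that arises in the extension method for the fractional Laplacian [3]. If $I(F)<\infty$ and $F(0+)=0$, the Cauchy–Schwarz inequality gives $F=o(y^{1-\rho})$ as $y\to0$. Such an $F$ can therefore be cut off near zero and infinity at vanishing cost, and lies in the $I$-closure of $C_c^\infty(0,\infty)$.

It follows that the minimiser with $F(0+)=1$ is the decaying solution of the Euler equation,

$$F_*=2^\rho y^{1-\rho}K_{1-\rho}(y)/\Gamma(1-\rho).$$

Integration by parts gives

$$I(F_*)=-\lim_{y\to0}y^{2\rho-1}F_*'(y)=2^{2\rho-1}\Gamma(\rho)/\Gamma(1-\rho).$$

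Together with (4.4), this shows that the infimum in (4.3) is at least $D_1(\alpha)$.

For the reverse inequality, fix one admissible $\xi$. The value $\bar J_1(\xi+\varphi)$ is continuous in the Schwartz function $\varphi$. Its infimum over real Schwartz functions is therefore the same as over real $C_c^\infty$ functions. Real Schwartz functions can change $F$ by any complex element of $C_c^\infty(0,\infty)$, so they allow $F$ to approach $F(0+)F_*$. This proves (4.3).

For (II), choose an even near minimiser for $\alpha=(1,1)$ and an odd one for $\alpha=(1,-1)$, both at $X=1$. This is possible because $\bar J_1$ is invariant under reflection. Both $\bar J_1$ and $D_1$ split into even and odd parts. Linear combination and rescaling now give, for large $X$ and every $\alpha$, a function with $J_X(\xi)\le(1+\epsilon)D_X(\alpha)$. It equals $\xi_\alpha$ outside an interval of length $O(\ell)$.

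For (I), define on the whole line

$$\tilde\xi=\chi\xi-|s|^a\int_0^s\chi'(v)|v|^{-a}\xi(v)\,dv.$$

Then $L\tilde\xi=\chi L\xi$. By (4.2), $\tilde\xi=\xi_{\tilde\alpha}$ for $|s|\ge\epsilon$, where $\tilde\alpha-\alpha=O(\|L\xi\|)=O(X^{-1/2})$. Also $\tilde\xi^{(k)}-\chi\xi^{(k)}\to0$ in $L^2(R)$. Indeed, this difference involves only derivatives of $\xi$ of order below $k$, and $|s|^{a-k}$ is square integrable at infinity. Thus (4.3) gives $D_X(\tilde\alpha)\le J_X(\xi)+o(1)$. Since $D_X(\tilde\alpha-\alpha)=O(X^{\rho-1})$, (I) follows.

**(b) The case $\rho=0$.** Here $a=k-\frac12$. With $c=\Gamma(1+a)/\sqrt\pi$ we have

$$|\xi_\alpha^{(k)}|=c|\alpha_\pm|\,|s|^{-1/2},\qquad D_X(\alpha)=c^2Y|\alpha|^2.$$

The function $\xi=(1-\chi(s/\ell))\xi_\alpha$ has $J_X(\xi)=(c^2Y+O(1))|\alpha|^2$, which gives (II).

For (I), (4.2) and the Cauchy–Schwarz inequality give $|\xi-\xi_\alpha|\le C(Xs)^{-1/2}$ on $(0,\epsilon)$. Take a smooth $\varphi$ supported in $(\ell,\epsilon)$ and equal to $s^{-1/2}$ on $[2\ell,\epsilon/2]$, with $\varphi=O(s^{-1/2})$ and $\varphi^{(k)}=O(s^{-k-1/2})$. Integrating by parts $k$ times,

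$$\int\varphi\,(\xi-\xi_\alpha)^{(k)}\,ds=O(X^{-1/2}\ell^{-k})=O(1).$$

Consequently

$$c|\alpha_+|(Y+O(1))\le(Y+O(1))^{1/2}\|\xi^{(k)}\|_{L^2(0,\epsilon)}+O(1).$$

Divide by $Y^{1/2}$, square, and add the corresponding inequality for $s<0$. This gives (I).

**(c) The case $\rho\ge1$.** Here $a\le-\frac12$. When $\rho=1$ we have $D_X(\alpha)=X|\alpha|^2/Y$.

Put $L^*\varphi=-(s\varphi)'-a\varphi$. Choose a smooth $\varphi$, linear in $\alpha$, which equals $\alpha_\pm|s|^{-a-1}$ for $\pm s\ge1$. Then $L^*\varphi$ is supported in $[-1,1]$. Adding $\varphi_0\in C_c^\infty(-1,1)$ to $\varphi$ changes $\int s^jL^*\varphi$ by $(j-a)\int s^j\varphi_0$. We can therefore make these moments vanish for $0\le j<k$. Then $L^*\varphi=\Phi^{(k)}$, with $\Phi$ supported in $[-1,1]$.

Set $\varphi_\ell=\ell^{-a-1}\varphi(s/\ell)$ and $\Phi_\ell=\ell^{k-a-1}\Phi(s/\ell)$. Integration by parts on $(-\epsilon,\epsilon)$ gives

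$$|\alpha|^2=\int\varphi_\ell L\xi\,ds-(-1)^k\int\Phi_\ell\,\xi^{(k)}\,ds.$$

By the Cauchy–Schwarz inequality,

$$|\alpha|^2\le J_X(\xi)\Big\{CX^{-\rho}+X^{-1}\int_\ell^\epsilon s^{-2a-2}\,ds\Big\}.$$

The factor in braces is $(Y+O(1))/X$ when $\rho=1$, and is $O(1/X)$ when $\rho>1$. This proves (I).

For (II) with $\rho>1$, take $\xi=(1-\chi)\xi_\alpha$. For $\rho=1$, choose a small $c>0$ and a smooth function $e$ which is $1$ on $(-\infty,c]$ and $0$ on $[1-c,\infty)$, with $\int(e')^2<1+\epsilon$. Take

$$\xi=\xi_\alpha\;e\big(Y^{-1}\log(1/|s|)\big).$$

Then $X\|L\xi\|^2\le(1+\epsilon)D_X(\alpha)$ and $\|\xi^{(k)}\|^2=O(X^{1-c}|\alpha|^2)=o(1)$, as required.

**(d) The conditions (4.1).** When $\rho\le1$, each construction for (II) has $L\xi$ supported in an interval which shrinks to zero. Hence $X\|L\xi\|_{L^1}^2\to0$. When $\rho>1$ this quantity is bounded.

Consider the map

$$e\mapsto\Big(\int\psi e\,ds,\ \int s^{-a-1}e\,ds\Big),\qquad e\in C_c^\infty(\epsilon/2,\epsilon).$$

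If $(l,l_0)$ annihilates its range, then $l^T\psi+l_0s^{-a-1}=0$ on $(\epsilon/2,\epsilon)$. Since $\psi$ is analytic through zero and $a$ is not an integer, this forces $l_0=0$ and $l^T\psi\equiv0$. The range therefore contains $(\int\psi L\xi,0)$.

Choose a preimage $e$ by means of a fixed linear right inverse, and subtract from $\xi$ the function

$$\xi_1=s^a\int_0^sv^{-a-1}e(v)\,dv\in C_c^\infty(\epsilon/2,\epsilon).$$

We have $L\xi_1=e$ and $J_X(\xi_1)\le CX\|L\xi\|_{L^1}^2$. So the first condition in (4.1) now holds, and the bounds in (II) are preserved.

Finally, $\alpha\to0$ because $\Lambda_\rho(X)\to\infty$, and $\xi$ is bounded in $H^k$. Any limit point of $\xi$ in $C^{k-1}$ satisfies $L\xi=0$ and $\xi(\pm\epsilon)=0$, and so is zero. This gives the second condition.

## 5. The smoothed covariance

We now prove the theorem. Fix $t$, and for $v\in R^r$ let

$$H_N(v)=\min\Big\{\int_R\big(m(t)^{-2}(\eta^{(r)})^2+N\eta^2\big)ds:\ \eta^{(i)}(0)=v_i,\ 0\le i<r\Big\}. \tag{5.1}$$

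By Fourier transformation, the Gram matrix of the constraints has entries

$$\frac1{2\pi}\int_R\frac{(\mathrm i\omega)^i(-\mathrm i\omega)^j}{m(t)^{-2}\omega^{2r}+N}\,d\omega.$$

These are the entries (3.9), so $H_N(v)=v^T\Sigma_N^{-1}v$.

The ranges of $B$ and $V_N$ are complementary. The quadratic forms of $R_N^{-1}$ and of $(B\Sigma_NB^T+V_N)^{-1}$ are therefore, respectively,

$$F_N(v)=\min\{E_N(x):x(t)=v\},$$

$$F_N^*(v)=H_N(U^Tv)+\min\{G_N(\zeta):\ \zeta\in\mathcal Z,\ \zeta(t)=v-BU^Tv\}.$$

By (2.6), it is enough to compare these two forms. Suppose first that every $\rho_j\le1$, that is, every $\theta_j\ge-r-\frac12$. We show that if either form is at most $1$ on a sequence $v_N$, then the other has upper limit at most $1$. By homogeneity this gives $F_N\sim F_N^*$. We may pass to subsequences in the argument.

Take $\epsilon$ so small that the intervals of radius $\epsilon$ about $t$ and the $\tau_j$ are disjoint, lie in $(0,1)$, and carry the normal forms of Section 3. Consider trajectories which tend uniformly to zero. By (3.2) and (2.4), the contributions to $E_N$ from the intervals about $\tau_j$ and about $t$ are, respectively,

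$$(1+O(\epsilon))\,J_{\kappa_j^2N}(\xi)+o(1), \tag{5.2}$$

$$(1+O(\epsilon))\int\big(m(t)^{-2}(\eta^{(r)})^2+N\eta^2\big)ds+o(1). \tag{5.3}$$

These expressions are valid whenever either the contribution or the displayed integral is bounded. The $O(\epsilon)$ terms are uniform in $N$, and $o(1)$ refers to fixed $\epsilon$. Write $D^{(j)}(\zeta)$ for the $j$th term of the sum in (3.8), including the factor $1/\pi$.

**The lower bound for $F_N$.** Let $E_N(x_N)\le1$ and $x_N(t)=v_N$. Take $x_*$ as in (2.7) and put $\bar x_N=x_N-x_*$. Then $\bar x_N\to0$ uniformly, and its output $\eta$ has norm at most $N^{-1/2}$.

Construct $\zeta_N\in\mathcal Z$ by starting from

$$\zeta_N(t)=\bar x_N(t)-BU^T\bar x_N(t)$$

and moving outwards in both directions. At each turning point keep $z$ unchanged. Choose the new amplitude so that the $\xi$-coordinates of $\zeta_N$ and $\bar x_N$ agree at the far end of the interval about that point. This construction is linear in finitely many values of $\bar x_N$, so $\zeta_N\to0$ in $\mathcal Z$.

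We claim that $\bar x_N-\zeta_N$ is $O(N^{-1/2})$ modulo $\mathcal B$ at each point $\tau_j\pm\epsilon$. It is zero modulo $\mathcal B$ at $t$, and its output is $\eta$. Between the intervals about the turning points, the estimate propagates by the equation $z'=g\eta$ in (3.1). Across one of these intervals, the $z$-coordinate of the difference changes by $O(\|\eta\|)$, by (3.2). Its $\xi$-coordinate vanishes at the far end. This proves the claim.

The coefficients $\alpha_\pm$ of $\zeta_N$ at $\tau_j$ thus differ by $O(N^{-1/2})$ from those which (I) assigns to $\bar x_N$. Since $\Lambda_{\rho_j}(\kappa_j^2N)=o(N)$, this difference is negligible. By (I) and (5.2), $D^{(j)}(\zeta_N)$ is at most $1+O(\epsilon)$ times the contribution to $E_N(\bar x_N)$ near $\tau_j$, plus $o(1)$. This is trivially true when $\rho_j<0$.

Near $t$, use $\chi(s)\eta(t+s)$ as a trial function in (5.1). The derivatives of $\eta$ of order below $r$ tend uniformly to zero, and $U^Tx_*=0$. Hence (5.3) bounds $H_N(U^Tv_N)$ in the same way by the contribution near $t$.

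Now $x_*+\zeta_N$ is admissible in the definition of $F_N^*(v_N)$. By (3.6) and (2.7),

$$\begin{aligned}F_N^*(v_N)&\le H_N(U^Tv_N)+\|u_*\|^2+\sum_jD^{(j)}(\zeta_N)+o(1)\\&\le\|u_*\|^2+(1+O(\epsilon))E_N(\bar x_N)+o(1)\\&\le1+O(\epsilon)+o(1).\end{aligned}$$

Let $N\to\infty$ and then $\epsilon\to0$.

**The upper bound for $F_N$.** Let $F_N^*(v_N)\le1$, with minimiser $\zeta_N$. Along a subsequence, $\zeta_N\to x_*$ in $\mathcal Z$. The amplitudes with $\rho_j\ge0$ tend to zero, so $x_*\in\mathcal Z_0$.

Modify $\zeta_N-x_*$ on the interval about each $\tau_j$ with $\rho_j\ge0$. Replace $\xi$ by the function from (II), and solve $z'=\psi L\xi$ from the left end. By (4.1), all coordinates match at the right end. At the remaining turning points, $\zeta_N-x_*$ is already a trajectory locally.

The result is a trajectory $x_N^{(1)}$ which tends uniformly to zero. Outside the modified intervals it is silent, and its input tends to zero in $L^2$. By (5.2),

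$$E_N(x^{(1)}_N)\le(1+O(\epsilon))\sum_jD^{(j)}(\zeta_N)+o(1).$$

Next approximate the minimisers of (5.1) at $N=1$ by functions in $C_c^\infty$, linearly in $v$ and keeping the constraints. Rescaling gives a function $\eta$ with derivatives $U^Tv_N$ at zero, and with cost at most $(1+\epsilon)H_N(U^Tv_N)$. Its support shrinks to zero, so $N\|\eta\|_{L^1}^2\to0$.

Let $g$ be the coefficient in (3.1) near $t$. Apply the correction of Section 4(d) on each side of zero, without the weight $s^{-a-1}$. At a cost of $o(1)$, this arranges that

$$\int_0^{\epsilon}g\eta\,ds=\int_{-\epsilon}^0g\eta\,ds=0.$$

The coordinates $\eta$ and $z=\int_0^sg\eta$ now define a trajectory $x_N^{(2)}$ supported in the interval about $t$. Since $z=0$ at $t$, its value there is $BU^Tv_N$. It tends uniformly to zero, because $\eta$ is bounded in $H^r$ and tends to zero in $L^2$. Its cost is given by (5.3).

The trajectory $x_*+x_N^{(1)}+x_N^{(2)}$ takes the value $v_N$ at $t$. The inputs of the last two terms tend weakly to zero, and the input of $x_N^{(1)}$ tends strongly to zero on the support of $x_N^{(2)}$. Their outputs have disjoint supports. All cross terms in $E_N$ are therefore $o(1)$, and

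$$F_N(v_N)\le(1+O(\epsilon))F_N^*(v_N)+o(1).$$

This proves the exact form of the theorem.

If some $\rho_j>1$, use the same two constructions. At such a point, (I) and (II) give bounded costs. An error $O(N^{-1/2})$ in the amplitudes also has bounded cost. Each of $F_N$ and $F_N^*$ is then bounded on every sequence on which the other is bounded. Hence $F_N\asymp F_N^*$, and the proof is complete.

## 6. Implications

In this section $\lambda$ is fixed. If there are no turning points, (2.8) shows that $S(t|n)$ tends to a matrix of rank $p-r$. The state is then recovered only when $r=p$, which is the smoothest case in [11].

In general, let $K_-$ and $K_+$ count the turning points with $\theta_j\le\frac12$ and with $\theta_j>\frac12$. By (3.5) and (3.6), $\dim\mathcal Z_0\ge q+K_+-K_-$. Thus, *under (T), recovery at every time requires*

$$K_-\ge p-r+K_+. \tag{6.1}$$

*For every $p>r\ge2$, recovery is possible with exactly $q=p-r$ turning points. Their positions in $(0,1)$ and their non-integer exponents $\theta_j\le\frac12$ can be prescribed.*

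To see this, put $m=\prod_{j=1}^q(t-\tau_j)$. Let $g$ be the polynomial of degree below $q$ with $g(\tau_j)=-(\theta_j+r)m'(\tau_j)$. Consider

$$v^{(p)}=u,\qquad \eta=mv^{(q)}+gv^{(q-1)}+cv,$$

where the constant $c$ is zero if $q=1$ and nonzero otherwise. In both cases the total coefficient of $v$ is a nonzero constant. We may therefore take $(\eta,v',\dots,v^{(p-1)})$ as the state. Then $M$ is polynomial, and $h$ and $b$ are the first and last coordinate vectors. Since $c_r^Tb=rm'+g$, (3.3) shows that the exponents are the prescribed ones.

The derivation of (3.6) did not use observability, so it applies here. It shows that a silent trajectory is analytic on $[0,1]$. The equation $\eta=0$ has no finite singular points other than the $\tau_j$, so $v$ is entire. Infinity is a regular singular point, so $v$ is a polynomial. If its degree is $d$, and $g_0$ is the coefficient of $t^{q-1}$ in $g$, then

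$$d(d-1)\cdots(d-q+1)+g_0\,d(d-1)\cdots(d-q+2)+c=0.$$

For $q=1$ this says that $d=\theta_1+r$, which is impossible. For $q\ge2$ it is impossible unless $c$ lies in a countable set. For any other $c$ we have $\mathcal Z_0=\{0\}$, so the model is observable and its state is recovered.

If all the exponents in this construction are equal, then $G_N\asymp\Lambda_\rho(N)G_0$. All $q$ nonzero eigenvalues of $V_N(t)$ then have order $1/\Lambda_\rho(N)$. So each of these rates occurs for every $p>r\ge2$.

The theorem is most explicit when $p=r+1$ and $K=1$. There is then no regular part in (3.4). The elements of $\mathcal Z$ are $A_\pm\phi(t)$, where $\phi=|s|^\theta(b+O(s))$ is the normalised silent solution. No nonzero element is analytic, so observability is automatic. The maximum of $A_\pm^2/Q_\theta(A)$ is $1/\sin^2\pi\theta$. The reflection formula for the gamma function now gives

$$V_N(t)\sim\frac{\Gamma(-\theta)^2}{\pi\,\Lambda_\rho(\kappa^2N)}\,\phi(t)\phi(t)^T,\qquad -r-\tfrac12\le\theta\le\tfrac12. \tag{6.2}$$

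As an example, let two hidden compartments exchange material at random, and drain into an observed compartment at positive analytic rates $\mu_2(t)$ and $\mu_3(t)$. With constant elimination rates $d_i\ge0$, the model is

$$\begin{aligned}x_1'&=-d_1x_1+\mu_2x_2+\mu_3x_3,\qquad \eta=x_1,\\ x_2'&=-(\mu_2+d_2)x_2+u,\\ x_3'&=-(\mu_3+d_3)x_3-u.\end{aligned} \tag{6.3}$$

If the two rates are not identical, then $r=2$ and $m=\mu_2-\mu_3$. Suppose that $m$ has just one zero $\tau$, which is simple and interior. Then (1.3) gives

$$\theta=\frac{\mu_2(\tau)(d_2-d_3)}{\mu_2'(\tau)-\mu_3'(\tau)}-1,$$

which can take any real value.

A nonzero silent solution has $x_1=0$ and $\mu_2x_2+\mu_3x_3=0$, so its second component is nonzero. The last column of $B$ is $b/m$. Both terms of (3.10) therefore contribute to the variance of $x_2$. Only $V_N$ contributes for the combination

$$x_0=x_1+x_2+x_3+(d_2-d_3)x_1/m,$$

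whose coefficients annihilate $b_0$ and $b_1$. Table 6.1 lists the resulting orders. At $\theta=\frac12$, for instance, (6.2) shows that the error variance of $x_2(t)$ is asymptotic to $24\sigma^2\lambda\phi_2(t)^2/\log n$.

TABLE 6.1. Orders of the error variances in (6.3), for $0<t<1$, $t\ne\tau$ and non-integer $\theta$.

| Case | $x_2(t)$ | $x_0(t)$ |
|---|---|---|
| $m$ has no zero, or $\theta>\frac12$ | $1$ | $1$ |
| $\theta=\frac12$ | $1/\log n$ | $1/\log n$ |
| $-\frac14<\theta<\frac12$ | $n^{-(1-2\theta)/6}$ | $n^{-(1-2\theta)/6}$ |
| $-\frac52<\theta\le-\frac14$ | $n^{-1/4}$ | $n^{-(1-2\theta)/6}$ |
| $\theta=-\frac52$ | $n^{-1/4}$ | $(\log n)/n$ |
| $\theta<-\frac52$ | $n^{-1/4}$ | $1/n$ |

REMARK 6.1. Some restriction on integer exponents is necessary. The silent solutions of (6.3) are $(0,-\mu_3,\mu_2)^Tv/m$, where $v'=(d_2\mu_3-d_3\mu_2)v/m$. When $\theta=0$, a nonzero solution $v$ has a simple zero at $\tau$, and gives an analytic silent trajectory which never vanishes. If the model is observable, (2.8) shows that the state is recovered nowhere. Yet it is recovered everywhere for all small nonzero $\theta$. This agrees with the pole of $\Gamma(-\theta)$ in (6.2). For integer exponents, multiple zeros and zeros at the endpoints, (2.8) still decides recovery, but the rates are not determined here.
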